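# Rotating Neurons Break the Nyquist Rate: Sharp Sample Complexity beyond the Linear Frequency Principle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear Frequency Principle (LFP) model describes a wide two-layer ReLU network by a Fourier multiplier. It learns a target of frequency $k$ in dimension $d$ from order $k^d$ samples, the Nyquist rate. Its derivation discards the part of the kernel that comes from the rotation of the input weights. We show that at small initialization this term changes the exponent of the sample complexity in every dimension $d\ge2$. To learn concentric rings or the two-spirals target, the linearized network needs order $k^{d+2-2/(d+1)}$ random samples, and order $k^{d+2-2/d}$ samples if they are placed in the best possible way. Both orders are necessary and sufficient. Far below them, the network fits its training data but predicts essentially no better than the zero function. We determine the thresholds uniformly in the initialization scale and the angular frequency of the target, deduce sharp *a priori* error rates, and extend the thresholds to weight-normalized networks.

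## 1 Introduction

The generalization of over-parameterized neural networks (NNs) is often attributed to a bias of training. A well-documented example is the Frequency Principle (F-Principle), according to which low frequencies are fitted before high ones (Xu et al., 2019; Rahaman et al., 2019). Zhang et al. (2019) made this bias quantitative for wide two-layer ReLU NNs. They replaced the linearized training dynamics by a Fourier multiplier, the LFP model. This model selects the interpolant of least FP-norm, a norm that weights each frequency by the inverse of its learning rate.

For $d\ge2$, their derivation discards one term of the kernel, called $G$, which describes the rotation of the input weights. Adding $G$ can only raise the eigenvalues of the Gram matrix, so it looks harmless for training. We ask about its effect on generalization:

> *Does letting the neurons rotate change the number of samples needed to learn a target of a given frequency?*

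It does, by a power of the frequency. For rings of frequency $k$ and initialization scale at most $1/k$, we obtain the following sample sizes.

| | general $d$ | $d=2$ |
|---|---|---|
| LFP model, random inputs (sufficient) | $k^d$ | $k^2$ |
| NN, best inputs (necessary and sufficient) | $k^{d+2-2/d}$ | $k^3$ |
| NN, random inputs (necessary and sufficient) | $k^{d+2-2/(d+1)}$ | $k^{10/3}$ |

The cause is that rotation lets the NN produce, at low cost, divergences of vector fields tangent to the spheres $|x|=\text{const}$. Such a divergence has mean zero on every sphere, so it is orthogonal to the rings. It can nevertheless fit their labels, and training prefers it until the samples are dense enough to make it expensive. The main step of our proof bounds this cost for an arbitrary, possibly highly clustered, set of inputs.

## 2 Related works

Two sequels to Zhang et al. (2019) are closest to this work. Zhang et al. (2021) record the omitted term as a Laplacian transverse to the frequency, describe its effect as mild, and leave its study open. Luo et al. (2022) compute the exact frequency-domain operator for the usual parametrization, and report that experiments are well predicted without the input-weight term. Proposition 1 below is a variant of these computations. To our knowledge, the effect on sample complexity has not been considered.

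For data on a sphere, spectral bias in the kernel regime (Jacot et al., 2018) was computed by Basri et al. (2019). There is no radial direction in that setting. Jin and Montúfar (2023) and Bach (2023) identify the spline norms obtained when only the output weights matter. Dukler et al. (2020) split the kernel of a weight-normalized NN into a length part and a direction part, and prove convergence of training when either dominates.

It is known that the tail of a kernel spectrum can absorb signal like a ridge penalty (Muthukumar et al., 2020; Bordelon et al., 2020). Barzilai and Shamir (2024) turn this into upper bounds for random inputs, under conditions on the eigenfunctions. Our threshold for random inputs agrees with that picture. We prove it from both sides with no such conditions, and find a different threshold for optimal inputs.

Our upper bounds use sampling inequalities in the manner of Narcowich et al. (2005) and Krieg and Sonnleitner (2024). Treating data on concentric spheres one harmonic at a time comes from the theory of polysplines (Kounchev, 2001).

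## 3 Notation and setup

### 3.1 Notation

Let $d\ge2$, $s=(d+1)/2$ and $\Omega=\{x\in\mathbb R^d:1\le|x|\le2\}$. We write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\Omega)$, defined by restriction from $\mathbb R^d$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. The rotation fields are $L_{ij}=x_i\partial_j-x_j\partial_i$, $i<j$. The Fourier transform is $\hat g(\xi)=\int g(x)\mathrm e^{-2\pi\mathrm i\xi\cdot x}dx$.

The network is that of Zhang et al. (2019),

$$h(x)=\sum_{i=1}^N w_i\,(r_i\cdot x-|r_i|l_i)_+ .$$

At initialization, $w$, $|r|$, $e=r/|r|$ and $l$ are independent. The direction $e$ is uniform on the unit sphere, $l$ is uniform on $[-l_*,l_*]$ with $l_*>2$, and $\mathbb Ew^2=\mathbb E|r|^2=\varepsilon^2\le1$.

Like that paper, we start from the infinite-width linearized dynamics with zero initial output. For inputs $X=(x_1,\dots,x_M)$ in $\Omega$ and a target $f$, it reads

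$$\partial_th_t(x)=-\frac1M\sum_{i=1}^MK(x,x_i)\big(h_t(x_i)-f(x_i)\big),\qquad h_0=0, \tag{1}$$

with $K$ given in (3). We put $\|v\|_X^2=M^{-1}\sum_iv(x_i)^2$. *Random inputs* are independent and uniform on $\Omega$.

### 3.2 Target functions

Let $\rho=|x|$ and let $\vartheta$ be the polar angle of $(x_1,x_2)$. Where $(x_1,x_2)\ne0$, we use the coordinates $(\rho,y)$ with $y=(\vartheta,x_3/\rho,\dots,x_d/\rho)$.

Fix a nonzero cutoff $\chi=\chi_1(\rho)\chi_2(y_2,\dots,y_{d-1})$. Its factors are smooth, take values in $[0,1]$, and have compact support in $(1,2)$ and in the open unit ball, respectively. For $d=2$, take $\chi_2=1$. Our targets are

$$f_{k,m}=\chi\cos(k\rho+m\vartheta),\qquad m\in\mathbb Z,\quad 0\le m\le k. \tag{2}$$

All of them have local frequency of order $k$. In the plane, $m=0$ gives rings, and $m=1$ gives a smooth version of the two-spirals problem (Lang and Witbrock, 1988).

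We fix $p\in[1,2)$ and assume $k\ge k_0$. The number $k_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $d,l_*,\chi,p$.

## 4 The LFP dynamics with the rotation term restored

Put $\mathbf 1_x=\mathbf 1\{e\cdot x>l\}$ and $x_\perp=x-(e\cdot x)e$. The derivatives of one neuron with respect to $w$, $r$ and $l$ are

$$|r|(e\cdot x-l)_+,\qquad w(e\cdot x-l)_+e+w\,x_\perp\mathbf 1_x,\qquad -w|r|\mathbf 1_x .$$

After a factor $\varepsilon^2$ is absorbed into the time scale, the kernel is therefore

$$K=2K_1+\varepsilon^2K_0+G, \tag{3}$$

where

$$K_1=\mathbb E\,(e\cdot x-l)_+(e\cdot z-l)_+,\qquad K_0=\mathbb E\,\mathbf 1_x\mathbf 1_z,\qquad G=\mathbb E\,(x_\perp\cdot z_\perp)\mathbf 1_x\mathbf 1_z .$$

We allow $\varepsilon=0$ in (3). This is the limit of small initialization, and also the kernel of the NN with the $l_i$ frozen.

By the *LFP model* we mean (1) with the kernel $K-G$, and we denote its solution by $h^{\rm LFP}_t$. It describes the same NN with the directions $e_i$ frozen.

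Lagrange's identity gives

$$G(x,z)=\sum_{i<j}\mathbb E\big[L_{ij}(e\cdot x-l)_+\;L_{ij}(e\cdot z-l)_+\big]. \tag{4}$$

In the frequency domain this has the following form. All proofs are in the Appendix.

**Proposition 1.** *Let $\mu$ be a smooth function supported in $\Omega$ and orthogonal to the affine functions. Then, with $c=c(d,l_*)>0$,*

$$\iint K(x,z)\mu(x)\mu(z)\,dx\,dz=c\int\frac{(2+4\pi^2\varepsilon^2|\xi|^2)|\hat\mu|^2+\sum_{i<j}|L_{ij}\hat\mu|^2}{|\xi|^{d+3}}\,d\xi .$$

The operator $\sum L_{ij}^2$ is the spherical Laplacian. At frequency $\xi$ and spherical harmonic degree $\nu$, the learning rate is thus proportional to

$$\frac{2}{|\xi|^{d+3}}+\frac{4\pi^2\varepsilon^2}{|\xi|^{d+1}}+\frac{\nu(\nu+d-2)}{|\xi|^{d+3}} .$$

The first two terms form the multiplier of Zhang et al. (2019). The third vanishes on radial functions, but for small $\varepsilon$ it dominates both when $\nu\asymp|\xi|\gg1$.

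## 5 Explicitizing the implicit bias of rotation

### 5.1 The norm minimized by training

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$ on $\Omega$. The next lemma is standard and holds for any kernel.

**Lemma 2.** *Let $f,g\in\mathcal H$ agree on $X$, and let $0<t\le\infty$. Then*

$$\|h_t-f\|_{\mathcal H}\le\|f\|_{\mathcal H},\qquad \|h_t-f\|_X^2\le\frac{\|f\|_{\mathcal H}^2}{t},\qquad \|h_t\|_{\mathcal H}^2\le\min\big(\|g\|^2_{\mathcal H},\,t\|f\|_X^2\big).$$

In particular, $h_\infty$ is the interpolant of least norm. This norm can be made explicit.

**Proposition 3.** *Uniformly in $0\le\varepsilon\le1$,*

$$\|v\|_{\mathcal H}\asymp\inf\Big\{\|v_1\|_{s+1}+\|v_0\|_s+\sum_{i<j}\|v_{ij}\|_{s+1}\;:\;v=v_1+\varepsilon v_0+\sum_{i<j}L_{ij}v_{ij}\Big\}. \tag{5}$$

*In particular, $\|v\|_s\lesssim\|v\|_{\mathcal H}$. The norm $\|\cdot\|_{\rm LFP}$ of the kernel $K-G$ is given by (5) with all $v_{ij}=0$.*

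### 5.2 Fitting labels by a tangential divergence

The last term in (5) offers a second way to fit the labels, and the following lemma bounds its cost. Let $q=d+4$. Let $\varphi\in C^{q-2}(\mathbb R)$ be the cardinal B-spline of order $q$, supported on $[0,q]$. On $\mathbb R\times\mathbb R^{d-1}$, put $\Phi(\rho,y)=\varphi(\rho)\prod_i\varphi(y_i)$.

**Lemma 4.** *Let $\omega:\mathbb R^{d-1}\to[1,3]$ satisfy $\|\omega\|_{C^q}\le C_0$. For any $n$ points in $[0,q]^d$, there is a field $U:\mathbb R^d\to\mathbb R^{d-1}$, supported in $[0,q]^d$, such that*

$$\operatorname{div}_yU=\omega\Phi\ \text{ at these points},\qquad \|U\|_{H^{s+1}}^2\le C(d,C_0)\,n^{d/(d-1)} .$$

No separation of the points is assumed.

## 6 Sample complexity and *a priori* generalization error

### 6.1 Sharp thresholds

Define

$$\kappa=\frac{k^2}{1+m^2+\varepsilon^2k^2}\in[\tfrac13,k^2],$$

$$\tau=k^{d+1}\kappa,\qquad M_{\rm rand}=k^d\kappa^{\frac d{d+1}},\qquad M_{\rm opt}=k^d\kappa^{\frac{d-1}d}.$$

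**Theorem 5.** *Let $f=f_{k,m}$, $0\le\varepsilon\le1$ and $0<t\le\infty$.*

*(i) For random inputs,*

$$\mathbb E|\langle h_t,f\rangle|\lesssim\min\Big(\frac t\tau,\frac M{M_{\rm rand}}\Big)^{1/2},\qquad \mathbb E\|h_t-f\|_{L^p}\lesssim\Big(\frac\tau t\Big)^{1/2}+\Big(\frac{M_{\rm rand}}M\Big)^{s/d}.$$

*(ii) For every choice of $M$ inputs,*

$$|\langle h_t,f\rangle|\lesssim\min\Big(\frac t\tau,\frac M{M_{\rm opt}}\Big)^{1/2}.$$

*If $M\ge M_{\rm opt}$, some choice of at most $M$ inputs gives $\|h_\infty-f\|_{L^2}\lesssim(M_{\rm opt}/M)^{s/d}$.*

*(iii) For $M\ge k^d$ random inputs, $\mathbb E\|h^{\rm LFP}_\infty-f\|_{L^p}\lesssim(k^d/M)^{s/d}$.*

*The error bounds in (i) and (iii) also hold for $p=2$, with an extra factor $\log^2(2M)$.*

The bounds on $\langle h_t,f\rangle$ are lower bounds on the error. Indeed, $|f|\le1$ and $\|f\|_{L^2}\asymp1$, and

$$\|h-f\|_{L^1}\ge\|f\|_{L^2}^2-|\langle h,f\rangle|,\qquad \|h-f\|_{L^2}^2\ge\|f\|_{L^2}^2-2|\langle h,f\rangle| . \tag{6}$$

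Thus $\tau$ is the learning time, and $M_{\rm rand}$ and $M_{\rm opt}$ are the two sample complexities. Taking $m\le1$ and $\varepsilon\le1/k$ gives the table in Section 1.

**Remark.** The theorem also shows that frequency does not determine the order of learning. At $\varepsilon=0$, the target $f_{k,0}$ takes time $k^{d+3}$, while $f_{k',k'}$ takes time $(k')^{d+1}$. For $k\ll k'\ll k^{(d+3)/(d+1)}$, the higher frequency is learned sooner, and from fewer random samples.

### 6.2 *A priori* generalization error

Let $B$ be the unit ball of $H^{s+1}(\Omega)$. This is the FP-space of the multiplier $|\xi|^{-(d+3)}$, to which the LFP model reduces at small initialization.

**Corollary 6.** *For large $M$ and $\varepsilon\le M^{-1/d}$, random inputs give*

$$\sup_{f\in B}\mathbb E\|h_\infty^{\rm LFP}-f\|_{L^p}\lesssim M^{-\frac{d+3}{2d}},\qquad \sup_{f\in B}\mathbb E\|h_\infty-f\|_{L^p}\asymp M^{-\frac{d+1}{2d}},$$

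*and the best inputs give*

$$\inf_{|X|\le M}\,\sup_{f\in B}\|h_\infty-f\|_{L^2}\asymp M^{-\frac{d(d+3)}{2(d^2+2d-2)}} .$$

For $d=2$, the three exponents are $5/4$, $3/4$ and $5/6$.

### 6.3 Weight normalization

The same effect occurs under weight normalization (Salimans and Kingma, 2016). Consider neurons $w\,(g\,v\cdot x/|v|-l)_+$ with $w,g,v,l$ all trained. Initialize $g=1$ and $v=\varepsilon e$ with $0<\varepsilon\le1$. Take $e,l$ as before, and an independent $w$ with $\mathbb Ew^2=1$. Let $K'$ be $\varepsilon^2$ times the resulting kernel.

**Corollary 7.** *For $1\le m\le k$, parts (i) and (ii) of Theorem 5 hold with $K'$ in place of $K$.*

For two spirals of frequency $k\ge1/\varepsilon$, direction vectors of length $\varepsilon$ therefore multiply the number of random samples needed by a factor of order $\varepsilon^{-2d/(d+1)}$.

## 7 Discussion

For $d\ge2$, the implicit bias of this NN depends on angular degree as well as on frequency. Rotation speeds up the learning of most functions, and these then compete with the nearly radial ones to explain the labels. Freezing the directions restores the Nyquist rate, and so does taking $\varepsilon\asymp1$. Moving the samples does not.

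There is no conflict with the experiments of Zhang et al. (2019). The term $G$ vanishes for $d=1$, and their planar datasets have four and five points.

Our results concern the linearized dynamics (1), and we make no claim about feature learning. For fixed $\varepsilon>0$, the loss factor $\kappa$ stops growing at $k\asymp1/\varepsilon$. We have not determined whether the logarithm for random inputs and $p=2$ is needed.

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.

Bach, F. (2023). On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459.

Barzilai, D. and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. *ICML*. arXiv:2312.15995.

Basri, R., Jacobs, D., Kasten, Y. and Kritchman, S. (2019). The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*.

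Bordelon, B., Canatar, A. and Pehlevan, C. (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*.

Chui, C. K. (1992). *An Introduction to Wavelets*. Academic Press.

Dukler, Y., Gu, Q. and Montúfar, G. (2020). Optimization theory for ReLU neural networks trained with normalization layers. *ICML*. arXiv:2006.06878.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.

Jin, H. and Montúfar, G. (2023). Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *JMLR* 24.

Kounchev, O. (2001). *Multivariate Polysplines*. Academic Press.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44.

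Lang, K. J. and Witbrock, M. J. (1988). Learning to tell two spirals apart. *Proc. Connectionist Models Summer School*.

Luo, T., Ma, Z., Xu, Z.-Q. J. and Zhang, Y. (2022). On the exact computation of linear frequency principle dynamics and its generalization. *SIAM J. Math. Data Sci.* 4. arXiv:2010.08153.

Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory* 1.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

Rahaman, N. et al. (2019). On the spectral bias of neural networks. *ICML*.

Salimans, T. and Kingma, D. P. (2016). Weight normalization: a simple reparameterization to accelerate training of deep neural networks. *NeurIPS*.

Xu, Z.-Q. J., Zhang, Y. and Xiao, Y. (2019). Training behavior of deep neural network in frequency domain. *ICONIP*.

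Zhang, Y., Xu, Z.-Q. J., Luo, T. and Ma, Z. (2019). Explicitizing an implicit bias of the Frequency Principle in two-layer neural networks. arXiv:1905.10264.

Zhang, Y., Luo, T., Ma, Z. and Xu, Z.-Q. J. (2021). A linear frequency principle model to understand the absence of overfitting in neural networks. *Chinese Phys. Lett.* 38. arXiv:2102.00200.

# Appendix

## A Proofs for the kernel and its norm

For a measure $\mu$, let $\mu_e$ be its image under $x\mapsto e\cdot x$, so that $\hat\mu_e(\zeta)=\hat\mu(\zeta e)$.

**Proof of Proposition 1.** The function $\Psi(l)=\int(e\cdot x-l)_+\mu(x)\,dx$ satisfies $\Psi''=\mu_e$. It vanishes outside $[-2,2]$ because $\mu$ is orthogonal to affine functions. The quadratic forms of $K_1$ and $K_0$ are $\mathbb E\Psi^2$ and $\mathbb E(\Psi')^2$. By Plancherel's theorem and polar coordinates, they equal $c\int|\xi|^{-d-3}|\hat\mu|^2$ and $4\pi^2c\int|\xi|^{-d-1}|\hat\mu|^2$.

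By (4), the form of $G$ at $\mu$ is the sum of the forms of $K_1$ at the functions $L_{ij}\mu$. These are again orthogonal to affine functions, and $L_{ij}$ commutes with the Fourier transform. ∎

**Proof of Lemma 2.** Let $A$ be the positive finite-rank operator on $\mathcal H$ with $\langle Av,v\rangle_{\mathcal H}=\|v\|_X^2$. Then $h_t=(I-\mathrm e^{-tA})f=(I-\mathrm e^{-tA})g$. Apply the inequalities $\mathrm e^{-ta}\le1$, $a\mathrm e^{-2ta}\le1/t$ and $(1-\mathrm e^{-ta})^2\le\min(1,ta)$ to the eigenvalues $a$ of $A$. ∎

**Proof of Proposition 3.** We first show that the RKHS of $K_j$ is $H^{s+j}(\Omega)$ for $j=0,1$ (compare Bach, 2023). The map

$$g\mapsto\int_{-l_*}^{l_*}(\cdot-l)_+^j\,g(l)\,dl$$

is bounded from $L^2(-l_*,l_*)$ onto $H^{j+1}(-2,2)$. For surjectivity, extend a function so that it vanishes near $-l_*$, and differentiate it $j+1$ times. By duality, every finitely supported measure $\mu$ on $\Omega$ satisfies

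$$\iint K_j\,d\mu\,d\mu\asymp\mathbb E_e\|\mu_e\|^2_{H^{-j-1}(\mathbb R)}\asymp\int\frac{|\hat\mu(\xi)|^2\,d\xi}{|\xi|^{d-1}(1+|\xi|^2)^{j+1}}\asymp\|\mu\|^2_{H^{-s-j}(\mathbb R^d)} .$$

The last step uses that $|\xi|^{1-d}$ is locally integrable, and that $\sup_{|\xi|\le1}|\hat\mu|\lesssim\|\mu\|_{H^{-s-j}}$ because $\mu$ is supported in $\Omega$. Kernels with equivalent quadratic forms have the same RKHS, with equivalent norms (Aronszajn, 1950). This proves the claim.

By (4), the features of $G$ are obtained by applying the $L_{ij}$ to the features of $K_1$. Its RKHS therefore consists of the sums $\sum L_{ij}v_{ij}$ with $v_{ij}\in H^{s+1}(\Omega)$, with the quotient norm. Finally, the RKHS of a sum of kernels is the sum of the spaces, again with the quotient norm (Aronszajn, 1950). ∎

## B Proof of Lemma 4

Assume $n\ge1$. We move the mass of $\omega\Phi$ away from the points, one dyadic scale at a time and only in the $y$ directions. The rule is modelled on Doob's conditioning of a Markov chain to avoid a set.

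**Step 1: refinement.** Put $\varphi_{j,a}(\rho)=\varphi(2^j\rho-a)$ and $\psi_{j,b}(y)=\prod_i\varphi(2^jy_i-b_i)$, for $a\in\mathbb Z$ and $b\in\mathbb Z^{d-1}$. The B-spline is nonnegative, has integral one, and satisfies

$$\varphi(\rho)=2^{1-q}\sum_{i=0}^q\binom qi\varphi(2\rho-i)$$

(Chui, 1992, Chapter 4). Hence

$$\varphi_{j,a}=\sum_{a'}\alpha_{aa'}\varphi_{j+1,a'},\qquad \psi_{j,b}=\sum_{b'}\beta_{bb'}\psi_{j+1,b'},\qquad \sum_a\alpha_{aa'}=\sum_b\beta_{bb'}=1, \tag{7}$$

with nonnegative coefficients. Each function that occurs in one of these expansions is supported within the support of the function being expanded.

Let $J$ be the least integer with $2^{J(d-1)}\ge6(q+1)^{d-1}n$. For $T\subset\mathbb Z^{d-1}$ and $j\le J$, expand $\psi_{j,b}$ at level $J$ using (7), and delete the terms with index in $T$. Call the result $\psi^T_{j,b}$, and put

$$\theta_{j,b}(T)=\frac{\int\omega\psi^T_{j,b}}{\int\omega\psi_{j,b}}\in[0,1].$$

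This number decreases as $T$ grows. For $j<J$,

$$\theta_{j,b}(T)\int\omega\psi_{j,b}=\sum_{b'}\beta_{bb'}\,\theta_{j+1,b'}(T)\int\omega\psi_{j+1,b'} . \tag{8}$$

Let $T_{j,a}$ be the set of $b$ for which $\operatorname{supp}\varphi_{j,a}\times\operatorname{supp}\psi_{J,b}$ contains one of the points. Then $T_{j+1,a'}\subset T_{j,a}$ whenever $\alpha_{aa'}>0$.

We have $|T_{0,0}|\le(q+1)^{d-1}n$. The level-$J$ coefficients of $\psi_{0,0}$ are at most one by (7). Hence

$$1-\theta_{0,0}(T_{0,0})\le3\,|T_{0,0}|\,2^{-J(d-1)}\le\tfrac12 . \tag{9}$$

**Step 2: moving the mass.** We construct functions $W_j=\sum_{a,b}c^j_{ab}\varphi_{j,a}\psi_{j,b}$, supported in $[0,q]^d$, such that

$$0\le c^j_{ab}\le2\,\theta_{j,b}(T_{j,a}). \tag{10}$$

By (9), we may take $W_0=\Phi$. Given $W_j$, write $c^j_{ab}=\lambda_{ab}\theta_{j,b}(T_{j,a})$ with $0\le\lambda_{ab}\le2$, taking $\lambda_{ab}=0$ if $c^j_{ab}=0$. Set

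$$W_{j+1}=\sum_{a,b}\lambda_{ab}\,\varphi_{j,a}\sum_{b'}\beta_{bb'}\,\theta_{j+1,b'}(T_{j,a})\,\psi_{j+1,b'} .$$

By (7) and the nesting of the sets $T_{j,a}$, its coefficients satisfy

$$c^{j+1}_{a'b'}=\sum_{a,b}\alpha_{aa'}\beta_{bb'}\lambda_{ab}\,\theta_{j+1,b'}(T_{j,a})\le2\,\theta_{j+1,b'}(T_{j+1,a'}).$$

This proves (10) by induction. Since $\theta_{J,b}(T)=0$ for $b\in T$, the function $W_J$ vanishes at all $n$ points.

**Step 3: the cost.** We have $\omega(W_j-W_{j+1})=\sum_{a,b}\varphi_{j,a}(\rho)D_{ab}(y)$, where

$$D_{ab}=\lambda_{ab}\,\omega\sum_{b'}\beta_{bb'}\big(\theta_{j,b}(T_{j,a})-\theta_{j+1,b'}(T_{j,a})\big)\psi_{j+1,b'} .$$

By (8), $\int D_{ab}=0$. The function $D_{ab}$ is supported in the cube $\operatorname{supp}\psi_{j,b}$, and its derivatives of order $i\le q-2$ are $O(2^{ji})$.

If $\operatorname{supp}\varphi_{j,a}\times\operatorname{supp}\psi_{j,b}$ contains none of the points, then all the $\theta$'s in $D_{ab}$ equal one, so $D_{ab}=0$. Thus only $O(n)$ terms are nonzero at each level.

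A function $D$ of mean zero supported in the unit cube is the divergence of a field supported in that cube. To see this, fix $\zeta\in C_c^\infty(0,1)$ of integral one, and put

$$D^{(i)}=\zeta(y_1)\cdots\zeta(y_i)\int D\,dy_1\cdots dy_i,\qquad V_i=\int_{-\infty}^{y_i}\big(D^{(i-1)}-D^{(i)}\big).$$

Since $D^{(0)}=D$ and $D^{(d-1)}=0$, we get $\operatorname{div}V=D$. After rescaling, this gives $D_{ab}=\operatorname{div}V_{ab}$, where $V_{ab}$ is supported in $\operatorname{supp}\psi_{j,b}$ and has derivatives of order $i\le q-2$ of size $O(2^{j(i-1)})$.

Put $U_j=\sum_{a,b}\varphi_{j,a}V_{ab}$. Its terms have bounded overlap, and its support has volume $O(n2^{-jd})$. Hence

$$\|U_j\|^2_{H^\sigma}\le Cn\,2^{j(2\sigma-2-d)}$$

for $\sigma=0$ and $\sigma=q-2$, and by interpolation for $\sigma=s+1$. For this last value the bound is $Cn2^j$.

The field $U=\sum_{j<J}U_j$ satisfies $\operatorname{div}_yU=\omega(\Phi-W_J)$ and $\|U\|^2_{H^{s+1}}\le Cn2^J\le Cn^{d/(d-1)}$. ∎

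## C Proof of the lower bounds

Throughout this section, $f=f_{k,m}$.

**Lemma 8.** *For all $v\in\mathcal H$, we have $|\langle v,f\rangle|\lesssim\tau^{-1/2}\|v\|_{\mathcal H}$.*

*Proof.* Put $\phi=k\rho+m\vartheta$. For a fixed smooth $a$ supported in $\operatorname{supp}\chi$, integration by parts in $\rho$ gives

$$\Big|\int a\,\mathrm e^{\mathrm i\phi}u\Big|\lesssim k^{-\sigma}\|u\|_\sigma$$

for integer $\sigma\ge0$, uniformly in $m$. Interpolation extends this to $\sigma=s$ and $\sigma=s+1$. Since $L_{ij}\rho=0$,

$$L_{ij}f=(L_{ij}\chi)\cos\phi-m\chi(L_{ij}\vartheta)\sin\phi .$$

Decompose $v$ as in (5), and use $\langle L_{ij}v_{ij},f\rangle=-\langle v_{ij},L_{ij}f\rangle$. This gives $|\langle v,f\rangle|\lesssim(1+m+\varepsilon k)k^{-s-1}\|v\|_{\mathcal H}$, as claimed. ∎

By Lemmas 2 and 8, it now suffices to find an interpolant of small norm.

Let $\delta\le1/k$ with $2\pi/\delta\in\mathbb N$. The functions $\Phi((\rho,y)/\delta-z)$, $z\in\mathbb Z^d$, with $\vartheta$ taken modulo $2\pi$, form a partition of unity. Call their supports *cells*, and write $\Phi_Q$ for the function belonging to the cell $Q$.

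We keep only the cells that meet $\operatorname{supp}\chi$. For $k\ge k_0$, they lie in a fixed compact part of the coordinate domain, inside the interior of $\Omega$. There the Sobolev norms in $x$ and in $(\rho,y)$ are equivalent. The cells have bounded overlap.

Let $n_Q$ be the number of inputs in $Q$, so that $\sum_Qn_Q\lesssim M$. For a set $\mathcal S$ of cells, put $f_{\mathcal S}=\sum_{Q\in\mathcal S}f\Phi_Q$.

**Lemma 9.** *For every $\mathcal S$, there is a function $g=\operatorname{div}_yU$ that agrees with $f_{\mathcal S}$ on $X$ and satisfies*

$$\|g\|_{\mathcal H}^2\lesssim\delta^{-1}\sum_{Q\in\mathcal S}n_Q^{d/(d-1)}.$$

*Proof.* The target is a sum of two products $a(\rho)b(y)$ with $|b|\le1$. After a cell is rescaled to $[0,q]^d$, the derivatives of these factors are bounded, because $k\delta\le1$. Apply Lemma 4 with $\omega=b+2$ and with $\omega=2$. Subtract the two fields and multiply by $a(\rho)$, which commutes with $\operatorname{div}_y$.

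Scaling back gives a field $U_Q$, supported in $Q$, with $\operatorname{div}_yU_Q=f\Phi_Q$ on $X$ and

$$\|U_Q\|_{s+1}^2\lesssim\delta^{2+d-2(s+1)}n_Q^{d/(d-1)}=\delta^{-1}n_Q^{d/(d-1)} .$$

Put $U=\sum_{Q\in\mathcal S}U_Q$. Bounded overlap gives $\|U\|_{s+1}^2\lesssim\sum\|U_Q\|^2_{s+1}$. For fractional order, this follows from the double-integral form of the seminorm, since only boundedly many terms are nonzero at each pair of points.

Each $\partial_{y_i}$ is tangent to the spheres, so it is a smooth combination of the rotation fields. Writing $aL_{ij}u=L_{ij}(au)-(L_{ij}a)u$ and using (5), we obtain $\|\operatorname{div}_yU\|_{\mathcal H}\lesssim\|U\|_{s+1}$. ∎

On crowded cells we use the target itself. Put $m'=\max(m,1)$ and

$$\delta_*=\frac{\pi}{m'\lceil\pi k/m'\rceil}\in\Big[\frac1{2k},\frac1k\Big].$$

For $\delta=\delta_*$, the shift $\vartheta\mapsto\vartheta+\pi/m'$ permutes the cells in cycles of even length $2m'$. Split each cycle into consecutive pairs.

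**Lemma 10.** *If $\delta=\delta_*$ and $\mathcal S$ is a union of pairs, then $\|f_{\mathcal S}\|^2_{\mathcal H}\lesssim k\kappa|\mathcal S|$. In particular, $\|f\|_{\mathcal H}^2\lesssim\tau$.*

*Proof.* Every set $\mathcal S'$ of cells satisfies $\|f_{\mathcal S'}\|_{s+1}^2\lesssim k^3|\mathcal S'|$ and $\|f_{\mathcal S'}\|_s^2\lesssim k|\mathcal S'|$. By (5),

$$(1+\varepsilon^2k^2)\|f_{\mathcal S}\|^2_{\mathcal H}\lesssim k^3|\mathcal S| .$$

If $m\ge1$, let $\mathcal S'$ consist of the first cell of each pair in $\mathcal S$. The shift by $\pi/m$ changes the sign of $f$, and $\partial_\vartheta=L_{12}$. Therefore

$$f_{\mathcal S}(\vartheta)=f_{\mathcal S'}(\vartheta)-f_{\mathcal S'}(\vartheta-\pi/m)=L_{12}\int_0^{\pi/m}f_{\mathcal S'}(\vartheta-u)\,du .$$

By (5), $m^2\|f_{\mathcal S}\|^2_{\mathcal H}\lesssim k^3|\mathcal S|$. Adding the two bounds proves the first claim. The second follows because there are $O(k^d)$ cells. ∎

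**Proof of the correlation bounds in Theorem 5.** Lemmas 2 and 8 give $\langle h_t,f\rangle^2\lesssim t/\tau$. They also give

$$\langle h_t,f\rangle^2\lesssim\|g\|^2_{\mathcal H}/\tau\qquad\text{for every interpolant }g. \tag{11}$$

*Random inputs.* Note that $M_{\rm rand}=\tau^{d/(d+1)}$. If $M>M_{\rm rand}$, take $g=f$. Otherwise, choose an admissible $\delta\asymp\tau^{-1/(d+1)}$, which is possible since $\kappa\ge1/3$. Each $n_Q$ is then binomial with bounded mean, so

$$\mathbb En_Q^{d/(d-1)}\le\mathbb En_Q^2\lesssim\mathbb En_Q .$$

Lemma 9, applied to all cells, gives $\mathbb E\|g\|^2_{\mathcal H}\lesssim M/\delta\asymp\tau M/M_{\rm rand}$. Now use (11).

*Arbitrary inputs.* Take $\delta=\delta_*$ and $n_*=\kappa^{(d-1)/d}$. Let $\mathcal S$ be the union of the pairs that contain a cell with $n_Q>n_*$. Then $|\mathcal S|\lesssim M/n_*$.

Let $g$ be the sum of $f_{\mathcal S}$ and the function that Lemma 9 provides for the remaining cells. Then $g$ interpolates $f$, and

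$$\|g\|^2_{\mathcal H}\lesssim\frac{k\kappa M}{n_*}+kMn_*^{1/(d-1)}=2kM\kappa^{1/d}=\frac{2\tau M}{M_{\rm opt}} .$$

Again (11) applies. ∎

## D Proof of the upper bounds

Cover $\Omega$ by finitely many smooth charts $[0,1]^d\to\Omega$ whose first coordinate is $\rho-1$. We use two standard facts about a cube $Q$ of side $\eta$ and polynomials $P$ of degree at most $q$.

- **(P1)** For $\sigma\in\{s,s+1\}$, we have $\inf_P\|v-P\|_{L^\infty(Q)}\lesssim\eta^{\sigma-d/2}|v|_{\sigma,Q}$, where $|\cdot|_{\sigma,Q}$ is the top-order seminorm. This follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding. For cubes with bounded overlap, $\sum_Q|v|^2_{\sigma,Q}\lesssim\|v\|_\sigma^2$.
- **(P2)** There is $n_0=n_0(d)$ such that $\|P\|_{L^\infty(Q)}\le2\max_E|P|$ whenever $E\subset Q$ meets every cube of the partition of $Q$ into cubes of side $\eta/n_0$. This follows from Markov's inequality for polynomials, and also holds in dimension $d-1$.

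### D.1 Random inputs

**Lemma 11.** *Let $\delta=M^{-1/d}$. For random inputs, there is a random variable $Z$ with $\mathbb EZ\lesssim1$ such that every $v=v_0+v_1$ satisfies*

$$\|v\|_{L^p}\le Z\big(\|v\|_X+\delta^s\|v_0\|_s+\delta^{s+1}\|v_1\|_{s+1}\big).$$

*For $p=2$, the same holds with $\mathbb EZ\lesssim\log^2(2M)$.*

*Proof.* It suffices to work in one chart. Call a cube *good* if the inputs in it meet the condition in (P2). On a good cube of side $\eta$, (P1) and (P2) give

$$\|v\|_{L^\infty(Q)}\lesssim\max_{X\cap Q}|v|+\eta^{1/2}|v_0|_{s,Q}+\eta^{3/2}|v_1|_{s+1,Q}. \tag{12}$$

Consider the dyadic cubes of sides $2^j\eta_0\le1$, where $j\ge0$ and $\eta_0\asymp\delta$. A cube of level $j$ is bad with probability $O(\exp(-c2^{jd}))$. The whole chart is bad with probability $O(\mathrm e^{-cM})$, and on that event we take $Z=C\delta^{-s-1}$.

Otherwise, the chart is covered by the good cubes that have level $0$ or have a bad child. Let $N_j$ be the number of these at level $j$. Then $\mathbb EN_j\lesssim M\exp(-c2^{jd})$. Sum (12) over each level using Hölder's inequality. This gives the claimed bound with

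$$Z=C\sum_{j:\,N_j>0}2^{j(d+2)}(N_j/M)^{1/p-1/2}.$$

For $p<2$, Jensen's inequality gives $\mathbb EZ\lesssim1$. For $p=2$, the bound $\mathbb P(N_j>0)\le\min(1,\mathbb EN_j)$ gives $\mathbb EZ\lesssim\log^{(d+2)/d}(2M)$. ∎

By Lemma 2, Proposition 3 and Lemma 11, every $f\in H^{s+1}(\Omega)$ satisfies

$$\mathbb E\|h_t-f\|_{L^p}\lesssim(t^{-1/2}+\delta^s)\|f\|_{\mathcal H},\qquad \mathbb E\|h_\infty^{\rm LFP}-f\|_{L^p}\lesssim\delta^s(\delta+\varepsilon)\|f\|_{\rm LFP}. \tag{13}$$

The first bound and Lemma 10 complete Theorem 5(i).

For (iii), the bounds $\|f_{k,m}\|_\sigma\lesssim k^\sigma$ give $\|f_{k,m}\|_{\rm LFP}\lesssim k^{s+1}/(1+\varepsilon k)$. If $M\ge k^d$, then $\delta+\varepsilon\le(1+\varepsilon k)/k$, so the second bound in (13) is $O((k\delta)^s)$. ∎

### D.2 Inputs on concentric spheres

Fix a real orthonormal basis $\{Y\}$ of spherical harmonics. Write $v=\sum_Yv_Y$, where $v_Y$ has the form $g(\rho)Y(x/\rho)$. The norms $\|\cdot\|_{\mathcal H}$ and $\|\cdot\|_\sigma$ are $O(d)$-invariant. By Schur's lemma, this decomposition is orthogonal for all of them.

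Let $u=gY$, with $Y$ of degree $\nu$. Since $\Omega$ is diffeomorphic to $[1,2]\times S^{d-1}$,

$$\|u\|_\sigma\asymp\|g\|_{H^\sigma(1,2)}+(1+\nu)^\sigma\|g\|_{L^2(1,2)}. \tag{14}$$

Moreover, with $u_0,u_1$ ranging over functions of the same form,

$$\|u\|_{\mathcal H}\asymp\inf\big\{\|u_1\|_{s+1}+\|u_0\|_s:\ u=(1+\nu)u_1+\varepsilon u_0\big\}. \tag{15}$$

To prove (15), note that $L_{ij}$ preserves the degree and has norm at most $\nu$ on degree $\nu$, in any invariant Hilbert norm. Projecting a decomposition from (5) onto $Y$ therefore gives $\gtrsim$. The bound $\lesssim$ is immediate for $\nu=0$. For $\nu\ge1$, it follows from $\nu(\nu+d-2)u_1=-\sum L_{ij}(L_{ij}u_1)$.

Let $\eta\le\Delta$, where $1/\eta$ and $1/(q\Delta)$ are positive integers. Take the spheres of radii $\rho_j=1+j\Delta$ in $\Omega$. On each sphere and in each chart, place inputs on a grid of spacing $\eta/n_0$. This uses $O(\Delta^{-1}\eta^{1-d})$ inputs.

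**Lemma 12.** *For these inputs and every $f\in H^{s+1}(\Omega)$,*

$$\|h_\infty-f\|_{L^2}\lesssim\big((\Delta\eta^d)^{1/2}+\varepsilon\Delta^s\big)\|f\|_{\mathcal H}+\Delta^{s+1}\|f\|_{s+1}.$$

*Proof.* Put $v=h_\infty-f$. For $u=gY$, put $|u|_\Delta^2=\Delta\sum_jg(\rho_j)^2$.

*Step 1: the error on the spheres.* In each chart, divide each sphere into $(d-1)$-dimensional cubes $Q'$ of side $\eta$. Each $Q'$ is a face of a $d$-dimensional cube $Q$ in the chart, and these cubes have bounded overlap.

The function $v$ vanishes at the inputs. So (P1) on $Q$ and (P2) on $Q'$ give $\|v\|_{L^\infty(Q')}\lesssim\eta^{1/2}|v|_{s,Q}$. Squaring, integrating and summing, we get

$$\sum_Y|v_Y|_\Delta^2\lesssim\Delta\eta^d\|v\|_s^2\lesssim\Delta\eta^d\|f\|^2_{\mathcal H}. \tag{16}$$

*Step 2: one harmonic.* Put $R=\Delta^{-1}+\nu$ and $\gamma=(1+\nu+\varepsilon R)R^{-s-1}$. We claim that every $u=gY\in\mathcal H$ satisfies

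$$\|u\|_0\lesssim|u|_\Delta+\gamma\|u\|_{\mathcal H}. \tag{17}$$

Decompose $u$ as in (15). If $\nu\ge1/\Delta$, then (14) gives $\|u_i\|_0\lesssim R^{-s-i}\|u_i\|_{s+i}$ for $i=0,1$, which suffices.

If $\nu<1/\Delta$, then $R\asymp1/\Delta$. Let $\Pi$ be piecewise Lagrange interpolation of degree $q$ in $\rho$ at the nodes $\rho_j$. Then $\|\Pi u\|_0\lesssim|u|_\Delta$, and the one-dimensional Bramble–Hilbert lemma gives $\|u_i-\Pi u_i\|_0\lesssim\Delta^{s+i}\|u_i\|_{s+i}$. This proves (17).

Next, interpolate the values $g(\rho_j)$ by disjoint smooth bumps of width $\Delta$. This gives $\tilde u=\tilde gY$, equal to $u$ on the spheres, with $\|\tilde u\|_\sigma\lesssim R^\sigma|u|_\Delta$ by (14). By (15),

$$\gamma\|\tilde u\|_{\mathcal H}\lesssim|u|_\Delta . \tag{18}$$

*Step 3: minimality.* All inputs lie on the spheres. Hence $h_\infty$ has the least norm among functions with its values on the spheres. By orthogonality, the same holds for each of its components. Thus $\|(h_\infty)_Y\|_{\mathcal H}\le\|f_Y+\widetilde{v_Y}\|_{\mathcal H}$, and (18) gives

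$$\gamma\|v_Y\|_{\mathcal H}\lesssim\gamma\|f_Y\|_{\mathcal H}+|v_Y|_\Delta .$$

Insert this in (17), and use $(1+\nu)\|f_Y\|_{\mathcal H}\lesssim\|f_Y\|_{s+1}$, which follows from (15). We obtain

$$\|v_Y\|_0\lesssim|v_Y|_\Delta+\Delta^{s+1}\|f_Y\|_{s+1}+\varepsilon\Delta^s\|f_Y\|_{\mathcal H}.$$

Square, sum over $Y$, and apply (16). ∎

To complete Theorem 5(ii), choose

$$\Delta\asymp k^{-1}(M_{\rm opt}/M)^{1/d},\qquad \eta\asymp\Delta\kappa^{-1/d}.$$

Then $\Delta^{-1}\eta^{1-d}\asymp M$, and the constants can be chosen so that $\eta\le\Delta$ and at most $M$ inputs are used. We have $\|f\|_{\mathcal H}^2\lesssim k^{d+1}\kappa$, $\varepsilon^2\kappa\le1$ and $k\Delta\lesssim1$. So each term in Lemma 12 is $O((k\Delta)^s)=O((M_{\rm opt}/M)^{s/d})$. ∎

## E Proofs of the corollaries

**Proof of Corollary 6.** For $f\in B$, both $\|f\|_{\mathcal H}$ and $\|f\|_{\rm LFP}$ are $O(1)$. The upper bounds for random inputs follow from (13).

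For the best inputs, apply Lemma 12 with $\eta^d\asymp\Delta^{d+2}$ and $M\asymp\Delta^{-(d+2-2/d)}$. Then $\varepsilon\lesssim\Delta$, and the error is $O(\Delta^{s+1})$, which is the stated rate.

For the lower bounds, define $k$ by $k^{d+2-2/(d+1)}=C_1M$ in the random case, and by $k^{d+2-2/d}=C_1M$ in the other. For large $M$ we have $\varepsilon k\le1$, so $\kappa\asymp k^2$ when $m=0$. If $C_1$ is large enough, Theorem 5 and (6) bound the error for $f_{k,0}$ below by a positive constant. Since $ck^{-s-1}f_{k,0}\in B$ and (1) is linear, the worst error on $B$ is $\gtrsim k^{-s-1}$. ∎

**Proof of Corollary 7.** Differentiating the neuron gives

$$K'=G+\varepsilon^2(K_1+K_0+K_2),\qquad K_2=\mathbb E\,(e\cdot x)(e\cdot z)\mathbf 1_x\mathbf 1_z .$$

Since $(e\cdot x)\mathbf 1_x=(e\cdot x-l)_++l\mathbf 1_x$, we have $K_2\preceq2K_1+2l_*^2K_0$ as quadratic forms. Appendix A gives $K_1\preceq CK_0$. The RKHS $\mathcal H'$ of $K'$ is therefore described by (5) with $v_1=0$. In particular, $\|\cdot\|_{\mathcal H}\lesssim\|\cdot\|_{\mathcal H'}$.

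For $\nu\ge1$, the proof of (15) does not need the term $v_1$. Hence the two norms are equivalent on functions with mean zero on every sphere.

Appendix C bounds from above the $\mathcal H$-norms of $f$, of $f_{\mathcal S}$ for unions of pairs, and of $\operatorname{div}_yU$. For $m\ge1$, all these functions have zero spherical means, because surface measure on the unit sphere is exactly $dy$ in our coordinates. So Appendix C and the first bound in (13) apply to $K'$ and $f_{k,m}$.

In Lemma 12, only the degree $\nu=0$ changes. There $f_Y=0$ and $\|u\|_{\mathcal H'}\asymp\varepsilon^{-1}\|u\|_s$, so (17) and (18) hold with $\gamma=\varepsilon\Delta^s$. The rest of the proof is unchanged. ∎
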